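# PROBE: A Golden-Ratio Threshold for Learning Preferences through a Fixed Evidence Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular summarizer learns through a narrow interface. It posts nonnegative weights on $K$ aspects, a fixed selector chooses the evidence, and only the chosen evidence and a scalar rating come back. We determine the worst-case learning time through this interface, for a stationary linear user and a selector that exactly maximizes relevance minus a redundancy penalty. It is $\Phi^{K+o(K)}$ rounds, where $\Phi=(1+\sqrt5)/2$. At horizons with a smaller exponential base, every update rule can be made to lose a third of the utility, with probability at least $1/2$, on one product with $O(K)$ sentences. At horizons with a larger base, our algorithm has exponentially small average regret on every sequence of products. More generally, for arbitrary compact sets of preferences and permitted weights, we characterize the learning time by how well finitely many weights approximate affine sections of the preference set. The characterization is tight up to polynomial factors and a constant change in accuracy. Finally, signed weights of $\ell_1$ norm at most $B\le\sqrt K$ reduce the exponent from order $K$ to order $K/B^2$, up to logarithmic terms.

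## 1 Introduction

Readers of product reviews look for different things, so a useful summary must depend on its reader. PREFER, proposed by Roy, Capponi and Goyal [19], achieves this with a modular design. A learner maintains a probability vector over $K$ aspects. A separate selector uses that vector to choose sentences, balancing relevance against redundancy. The learner then updates the vector from a rating and the aspect composition of the chosen sentences. It never inspects the sentences that were left out.

However, the guarantee in [19] concerns a surrogate loss on the evidence that happened to be shown. As its authors note, it gives no comparison with evidence that another policy would have selected. Their experiments also suggest that deterministic selection can become stuck on early choices. This could be a weakness of one update rule or of the interface itself, which raises our question: *If a learner acts only by setting the weights of a fixed selector, how long does it need to do as well as the true weights?*

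One might expect a polynomial answer, since the simplex has only $K$ vertices to try. But evidence whose utility is already known can outscore everything else whenever the posted weights leave a certain affine subspace. The learner must then search a *section* of the simplex, and a section can have $\Phi^{K-o(K)}$ vertices. We introduce PROBE, a learner that performs this search and shows it to be the only superpolynomial obstacle.

We prove three results for stationary linear preferences and an exact selector. First, we characterize the learning time for arbitrary compact sets of preferences and profiles, up to polynomial factors and a constant change in accuracy (Theorem 1). Second, we locate the threshold for the simplex at $\Phi^{K+o(K)}$ rounds. A version of the lower bound also covers the deterministic greedy selector of [19] (Theorem 2). Third, we show that an exponential cost need only be paid additively, and we determine how quickly negative weights reduce it (Theorem 3).

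## 2 Related Work

Linear bandit algorithms that inspect the available actions attain regret $\widetilde O(K\sqrt T)$ [1]. Thompson sampling needs only to post a vector and play its maximizer, and attains $\widetilde O(K^{3/2}\sqrt T)$ [3]. Randomized methods reach the former rate on smooth, strongly convex action sets [2] and, more recently, on every fixed compact convex set [21]. Exploration bases can also be built from a linear optimization oracle [5]. These methods *either read the action set or may query vectors outside the set of possible preferences*.

Restricted queries are common when an optimizer accepts only nonnegative weights, as in linear scalarization of multiple objectives [18]. The closest result we know is an example of Kakade, Kalai and Ligett [13]. They restrict queries to a circular cone and hide one of two actions behind a random spherical cap, which forces exponentially many oracle calls. Our lower bounds borrow this idea of a hidden action. On the simplex, a two-action example is exposed by querying the $K$ vertices. We add *actions that confine useful queries to a section, and matching upper bounds*.

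Our tools are classical. We use rarely updated confidence sets [1], Exp3 [4], the link between hitting sets and nets [9, 12], cyclic polytopes [11] and the upper bound theorem [16]. The approximation of convex bodies through high-degree polynomials in Lemma 9 is Barvinok's idea [7].

## 3 Problem Setup

Let $K\ge2$, let $\Delta\subset\mathbb R^K$ be the probability simplex, and let $\|\cdot\|$ be the Euclidean norm. For a known horizon $T$, write $\ell=\log(2T)$. The letter $C$ denotes an absolute constant that may change between lines.

*Users and profiles.* The user has an unknown, fixed preference $w\in\mathcal W$. In round $t$ the learner posts a profile $\theta_t\in\Theta$. Both sets are known, nonempty and compact. The set $\mathcal W$ lies in the unit ball, and $\Theta$ lies in the ball of radius $R\ge1$.

*Products and selection.* A product is a nonempty compact *menu* $\mathcal M_t$ of options $(z,c)$, with features $\|z\|\le1$ and a real penalty $c$. Given $\theta$, the selector returns an option attaining
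$$h_t(\theta)=\max_{(z,c)\in\mathcal M_t}\ \langle\theta,z\rangle-c .$$
Write $z_t(\theta)$ for its features, and $(z_t,c_t)$ for the option returned at $\theta_t$. The menu and its tie-breaking rule may depend on $w$ and on earlier rounds, but not on $\theta_t$.

*Feedback and regret.* The learner observes only $z_t$ and a rating $f_t=\langle w,z_t\rangle+\xi_t$, where $\xi_t$ is conditionally centered and 1-sub-Gaussian. We call $\langle w,z_t\rangle$ the *utility*. The regret in round $t$ is
$$r_t=h_t(w)-\big(\langle w,z_t\rangle-c_t\big)\ge0 .$$
Let $\mathfrak R_T$ be the infimum over randomized learners of the worst-case value of $\mathbb E\sum_{t\le T}r_t$.

*Review summarization.* In [19], sentence $i$ has an aspect vector $\phi_i\in\Delta$ and an embedding. The similarity $\kappa(i,j)$ is the positive part of the cosine between embeddings. For fixed $\lambda\in(0,1)$, the selection problem is
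$$\max_{1\le|S|\le k}\ \lambda\sum_{i\in S}\langle\theta,\phi_i\rangle-(1-\lambda)\sum_{i<j\in S}\kappa(i,j).\tag{1}$$
Dividing by $k\lambda$ gives a menu with $z(S)=\frac1k\sum_{i\in S}\phi_i$ and $\mathcal W=\Theta=\Delta$. A token budget merely removes options. With uniform evidence weights, the simulated feedback of [19] becomes linear after its logistic link is inverted and the result is scaled by $|S|/k$.

The greedy heuristic for (1) is maximal marginal relevance (MMR) [10]. It adds $k$ sentences in turn. Each maximizes $\lambda\langle\theta,\phi_j\rangle-(1-\lambda)\max_{i\in S}\kappa(i,j)$, where $S$ is the set chosen so far and the empty maximum is zero.

## 4 PROBE: Our Framework

At any time, the ratings locate $w$ near an affine subspace. PROBE chooses profiles that approximate the corresponding section of $\mathcal W$, and searches among them for informative evidence.

### 4.1 Approximating a Section

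For an affine subspace $L$, let $d_L$ be the distance to $L$. For a nonempty finite $Q\subseteq\Theta$, define
$$\operatorname{err}_L(w,Q)=\min_{\mu}\Big\{\|w-\mathbb E_\mu\theta\|+\mathbb E_\mu d_L(\theta)\Big\},$$
where $\mu$ ranges over distributions on $Q$. This is small when $w$ is nearly a mixture of profiles that lie near $L$. The *section error* with $n$ profiles is
$$\rho_n=\sup_L\ \min_{|Q|\le n}\ \sup_{w\in\mathcal W:\ d_L(w)\le n^{-1/2}}\operatorname{err}_L(w,Q).\tag{2}$$
The outer supremum is over those $L$ for which the inner set is nonempty. The minimum is attained by compactness.

### 4.2 Online Preference Learning by Probing

Define
$$V_t=I+\sum_{s<t}z_sz_s^\top,\qquad \widehat w_t=V_t^{-1}\sum_{s<t}f_sz_s,\qquad \beta=1+\sqrt{(K+2)\ell}.$$
PROBE takes a budget $n$ and runs in epochs. At the start of an epoch it freezes $V=V_t$ and $\widehat w=\widehat w_t$. The next epoch starts at the first round with $\det V_t>2\det V$. Each epoch has three steps.

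(i) *Locate the section.* Let $E=\{x:\|x-\widehat w\|_V\le\beta\}$. Let $U$ be spanned by the eigenvectors of $V$ with eigenvalues below $\beta^2n$, let $\Pi$ be the orthogonal projection onto $U$, and put $L=\widehat w+U$. Every point of $E$ is within $n^{-1/2}$ of $L$. If $E\cap\mathcal W$ is empty, post any profile throughout the epoch.

(ii) *Choose the profiles.* Otherwise, take $Q$ attaining the minimum in (2) for this $L$.

(iii) *Search for informative evidence.* Run Exp3 on $Q$ with rate $\gamma=\min\{1/2,\ell\sqrt{Kn/T}\}$ and gains
$$g_t(\theta)=\frac{2R\|\Pi z_t(\theta)\|-2d_L(\theta)+6R}{8R}.\tag{3}$$

These gains lie in $[0,1]$, because $d_L\le3R$ on $\Theta$. They reward evidence in uncertain directions and charge for leaving the section. Ratings enter only when a new epoch begins.

### 4.3 Regret Guarantees

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold in the model of Section 3, for all $n,T\ge1$.*

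*(a) PROBE with budget $n$ has expected regret at most $4\rho_nT+CRK\ell\sqrt{nT}$.*

*(b) If $n\ge C_0KT\ell$, then $\mathfrak R_T\ge\frac T2(\rho_n-n^{-1/2})$. This holds already for one repeated menu and standard Gaussian noise.*

The proof is in Appendix A.2. For $0<\varepsilon<1$, let $N(\varepsilon)$ be the least $n$ with $\rho_n\le\varepsilon$. Let the *learning time* $T(\varepsilon)$ be the least $T$ with $\mathfrak R_T\le\varepsilon T$. Theorem 1 gives
$$T(\varepsilon)\le\widetilde O\big(R^2K^2\varepsilon^{-2}N(\varepsilon/8)\big),\qquad N(3\varepsilon)\le\widetilde O\big(KT(\varepsilon)+\varepsilon^{-2}\big).$$
Thus a geometric quantity, with no reference to ratings or menus, determines the learning time up to these factors.

## 5 Case Study: the Preference Simplex

### 5.1 Nonnegative Profiles

**Theorem 2.** *Let $\mathcal W=\Theta=\Delta$ and $\Phi=(1+\sqrt5)/2$.*

*(a) For every $T$,*
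$$\mathfrak R_T\le CK\ell\big(\sqrt{\Phi^KT}+T^{3/4}\big).$$

*Now fix $1<\omega<\Phi$ and $\lambda\in(0,1)$. There are $\tau>0$ and $K_0$ such that the following hold for all $K\ge K_0$, all $T\le\omega^K$ and every learner.*

*(b) Suppose the selector solves (1) exactly with $k=2$. There are a user and one repeated product, with at most $4K+2$ sentences, for which the following event has probability at least $1/2$. In every round $r_t\ge\tau/K$, and the utility is two thirds of that obtained by posting $w$. Hence $\mathfrak R_T\ge\tau T/(2K)$.*

*(c) Suppose instead that the selector is MMR with $k=3$. There are a user and one repeated product, with at most $4K+1$ sentences, for which the following event has probability at least $1/2$. In every round the utility is at least $(1-\lambda)/(576K^2)$ below that obtained by posting $w$.*

*In (b) and (c), ties follow a fixed order supplied with the product. Both parts hold even if the learner sees the selected sentences, and for any rating distribution determined by the utility, including noiseless ratings.*

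The proof is in Appendix A.3. If $T\ge\omega^K$ for a fixed $\omega>\Phi$, part (a) makes the average regret exponentially small in $K$. Together with (b), this gives
$$\lim_{K\to\infty}T(K^{-p})^{1/K}=\Phi\qquad\text{for every fixed }p>1 .$$
The scale $1/K$ is natural here, since it is the utility of a summary that covers all aspects equally.

### 5.2 Profiles with Negative Weights

Let $\Theta_B=\{\theta:\sum_i\theta_i=1,\ \|\theta\|_1\le B\}$, so that $\Theta_1=\Delta$.

**Theorem 3.** *Let $\mathcal W=\Delta$ and $\Theta=\Theta_B$, with $1\le B\le\sqrt K$. There is an absolute constant $c_0>0$ such that, for the general menus of Section 3:*

*(a) For every $T$,*
$$\mathfrak R_T\le CBK\ell\sqrt T+\ell^{3/2}\exp\!\Big(\frac{CK\log(2B)}{B^2}\Big).$$

*(b) If $KT\ell\le c_0\exp(c_0K/B^2)$, then $\mathfrak R_T\ge T/(80\sqrt K)$.*

The proof is in Appendix A.4. At $B=1$, the leading term has the same order as the bound in [1] for learners that see every action. For average regret $K^{-2}$ within polynomially many rounds, $B=\sqrt K$ suffices and $B=\Omega(\sqrt{K/\log K})$ is necessary.

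Signed profiles are easy to implement when all summaries have exactly $k$ sentences. Adding a constant to every weight does not change the maximizer of (1), and renormalizing amounts to raising $\lambda$. In that case, letting the learner set $\lambda$ in each round removes the exponential cost.

## 6 Conclusion

For a stationary linear user and an exact selector, the worst-case learning time is governed by sections of the preference set. On the simplex it is $\Phi^{K+o(K)}$, so no update rule alone can give a polynomial guarantee. The interface must change, for example by admitting signed weights. We have not determined the exact regret just above the threshold, or whether the factor $\log(2B)$ in Theorem 3 is needed.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). *ALT*, 2025.

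[3] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013. Revised version: arXiv:1209.3352.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[5] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[6] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[7] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[9] H. Brönnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.

[10] J. Carbonell and J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. *SIGIR*, 1998.

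[11] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.

[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[13] S. Kakade, A. Kalai and K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 2009.

[14] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

[15] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[16] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.

[17] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[18] D. Roijers, P. Vamplew, S. Whiteson and R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR*, 2013.

[19] M. Roy, A. Capponi and V. Goyal. PREFER: Personalized review summarization with online preference learning. arXiv:2605.05911, 2026.

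[20] J. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.

[21] Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

## A Proofs

### A.1 Preliminaries

We use the following published results.

- **(F1)** [1, Theorem 2] With probability at least $1-1/T$, we have $\|\widehat w_t-w\|_{V_t}\le\beta$ for all $t\le T$.
- **(F2)** [8, 12] Suppose a finite family of sets has VC dimension at most $v$, and some distribution gives each set mass at least $p\in(0,1/2]$. Then a set of at most $C(v/p)\log(1/p)$ points meets them all.
- **(F3)** [16] A polytope of dimension $d\ge1$ with $f$ facets has at most $\binom{f-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{f-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$ vertices.
- **(F4)** [15] For a $D$-dimensional space of continuous functions on a compact set, $D\ge1$, there is a distribution $\pi$ on at most $D(D+1)/2$ points such that $\max q^2\le D\,\mathbb E_\pi q^2$ for every $q$ in the space.
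- **(F5)** [14] There is an absolute constant $C_1\ge1$ such that $\mathbb R^K$ has a subspace of dimension at least $K/2$ on which $\sqrt K\|x\|\le C_1\|x\|_1$.
- **(F6)** [20] A $d$-dimensional central section of $[-1/2,1/2]^K$ has volume at least 1.
- **(F7)** [6, 17] Let $a$ be uniform on the unit sphere of $\mathbb R^d$, and let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. Every convex body $X$ satisfies Urysohn's inequality $\mathbb E\max_{x\in X}\langle a,x\rangle\ge(\operatorname{vol}X/v_d)^{1/d}$. Every unit vector $x$ satisfies $\mathbb P(\langle a,x\rangle\ge s)\le e^{-ds^2/2}$ for $0\le s<1$.

**Lemma 4.** *There are at most $J=1+2K\ell$ epochs. With $V$ the frozen matrix in each round,*
$$\sum_{t\le T}\|z_t\|_{V^{-1}}\le2\sqrt{K\ell T}.$$

*Proof.* The first claim follows from $\log\det V_{T+1}\le K\ell$. Within an epoch $V_t\succeq V$ and $\det V_t\le2\det V$, so $V_t\preceq2V$. Since $x\le2\log(1+x)$ on $[0,1]$,
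$$\sum_t\|z_t\|_{V^{-1}}^2\le4\sum_t\log\big(1+\|z_t\|_{V_t^{-1}}^2\big)=4\log\det V_{T+1}\le4K\ell .$$
Apply Cauchy–Schwarz. ∎

Exp3 on a set $Q$ starts with unit weights. If $q_t$ is the normalized weight vector, it draws $\theta_t$ from $p_t=(1-\gamma)q_t+\gamma/|Q|$. It then multiplies each weight by $\exp(\gamma\widehat g_t(\theta)/|Q|)$, where $\widehat g_t(\theta)=g_t(\theta)\mathbf 1\{\theta=\theta_t\}/p_t(\theta)$. We need the following form of the analysis in [4].

**Lemma 5.** *Run Exp3 during an epoch $I$, with $|Q|\le n$ and gains $g_t:Q\to[0,1]$ fixed before each draw. Let $\mu$ be a distribution on $Q$ fixed at the start of the epoch. Conditionally on that start, put $G=\mathbb E\sum_{t\in I}g_t(\theta_t)$ and $G_\mu=\mathbb E\sum_{t\in I}\mathbb E_\mu g_t$. Then*
$$(1-\gamma)G_\mu\le G+\min\{G,\gamma\,\mathbb E|I|\}+\frac{n\log n}{\gamma}.$$

*Proof.* We may take $|Q|=n$. Use $e^x\le1+x+x^2$ on $[0,1]$ and $q_t\le p_t/(1-\gamma)$. In round $t$, the logarithm of the total weight grows by at most
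$$\frac{\gamma}{n(1-\gamma)}\Big(g_t(\theta_t)+\frac\gamma n\sum_\theta\widehat g_t(\theta)\Big).$$
Over the epoch it grows by at least $\frac\gamma n\sum_{t\in I}\mathbb E_\mu\widehat g_t-\log n$. Compare these bounds and take expectations. The event $t\in I$ is decided before the draw, so $\widehat g_t$ may be replaced by $g_t$. Finally, $\frac\gamma n\sum_\theta g_t(\theta)$ is at most both $\gamma$ and $\sum_\theta p_t(\theta)g_t(\theta)$. ∎

**Lemma 6.** *Always $r_t\le4R$. For any finitely supported distribution $\mu$ on $\Theta$,*
$$r_t\le\|w-\mathbb E_\mu\theta\|+\mathbb E_\mu\langle\theta-\theta_t,z_t(\theta)\rangle+\langle\theta_t-w,z_t\rangle .$$

*Proof.* We have $r_t=h_t(w)-h_t(\theta_t)+\langle\theta_t-w,z_t\rangle$. The function $h_t$ is 1-Lipschitz, which gives the first claim. It is also convex, so $h_t(w)\le\|w-\mathbb E_\mu\theta\|+\mathbb E_\mu h_t(\theta)$. The option selected at $\theta$ is available at $\theta_t$, so $h_t(\theta)-h_t(\theta_t)\le\langle\theta-\theta_t,z_t(\theta)\rangle$. ∎

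Call an epoch *good* if $w\in E$. This is decided at its start. By (F1) and Lemma 6, all other epochs together contribute at most $4R$ to the expected regret.

Given $L$ and $\varepsilon>0$, define for $\|a\|\le1$
$$\operatorname{Cap}(w,a)=\{\theta\in\Theta:\langle a,\theta-w\rangle+\varepsilon\ge d_L(\theta)\}.$$

**Lemma 7.** *We have $\operatorname{err}_L(w,Q)>\varepsilon$ if and only if $Q$ misses $\operatorname{Cap}(w,a)$ for some $\|a\|\le1$.*

*Proof.* Write the norm as a maximum over $a$. The minimax theorem gives
$$\operatorname{err}_L(w,Q)=\max_{\|a\|\le1}\min_{\theta\in Q}\big\{\langle a,w-\theta\rangle+d_L(\theta)\big\}.\qquad∎$$

### A.2 Proof of Theorem 1

*Part (a).* If $\ell\sqrt{Kn/T}\ge1/2$, the claim follows from $r_t\le4R$. Otherwise $\gamma=\ell\sqrt{Kn/T}$ and $n\le T$.

In a good epoch $d_L(w)\le n^{-1/2}$. Hence some $\mu$ on $Q$ satisfies
$$\|w-\mathbb E_\mu\theta\|+\mathbb E_\mu d_L\le\rho_n .$$
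Since $d_L$ is convex and 1-Lipschitz, also $d_L(w)\le\rho_n$. For $x,y$ of norm at most $R$ and $\|z\|\le1$, splitting along $U$ and $U^\perp$ gives
$$\langle x-y,z\rangle\le2R\|\Pi z\|+d_L(x)+d_L(y).$$
Put $s_t(\theta)=2R\|\Pi z_t(\theta)\|$. By Lemma 6 and then (3),
$$\begin{aligned}
r_t&\le\|w-\mathbb E_\mu\theta\|+\mathbb E_\mu[s_t+d_L]+s_t(\theta_t)+2d_L(\theta_t)+d_L(w)\\
&=\|w-\mathbb E_\mu\theta\|+3\mathbb E_\mu d_L+d_L(w)+2s_t(\theta_t)+8R\big(\mathbb E_\mu g_t-g_t(\theta_t)\big).
\end{aligned}$$
The first three terms total at most $4\rho_n$.

The definition of $U$ gives $\|\Pi z\|\le\beta\sqrt n\|z\|_{V^{-1}}$. By Lemma 4, the fourth term sums to at most $8R\beta\sqrt{nK\ell T}$.

Lemma 5 and $G_\mu\le\mathbb E|I|$ give $G_\mu-G\le2\gamma\mathbb E|I|+n\log n/\gamma$. The expected sum of the last term over good epochs is therefore at most $8R(2\gamma T+Jn\ell/\gamma)$. Both sums are $O(RK\ell\sqrt{nT})$, which proves (a).

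*Part (b).* We may assume $\rho_n>n^{-1/2}$. Fix $\varepsilon$ strictly between these numbers. By (2) and Lemma 7, there is $L=x_0+U$ such that every $n$-tuple of profiles misses some $\operatorname{Cap}(w,a)$ with $w\in\mathcal W$ and $d_L(w)\le n^{-1/2}$. The tuples missing a given cap form an open subset of $\Theta^n$. By compactness, some finite family $\mathcal C$ of these caps cannot be met by $n$ points.

We claim that some distribution $\pi$ on $\mathcal C$ satisfies
$$\pi\{A\in\mathcal C:\theta\in A\}\le\frac1{4T}\qquad\text{for every }\theta\in\Theta.\tag{4}$$
There are only finitely many membership patterns. So if the claim fails, the finite minimax theorem gives a distribution on $\Theta$ under which every cap has mass above $1/(4T)$. Caps are preimages of halfspaces under $\theta\mapsto(\theta,d_L(\theta))$, so their VC dimension is at most $K+2$. For large $C_0$, (F2) then gives at most $n$ points meeting all of $\mathcal C$, a contradiction.

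Consider the menu
$$\mathcal M^0=\{(v,\langle v,x_0\rangle):v\in U^\perp,\ \|v\|\le1\}.$$
Its best score at $\theta$ is $d_L(\theta)$. We select $v=0$ when $\theta\in L$. To $\operatorname{Cap}(w,a)\in\mathcal C$ associate the user $w$ and the menu $\mathcal M^0\cup\{(a,\langle a,w\rangle-\varepsilon)\}$. The added option is strictly suboptimal at profiles outside the cap. Its value at $w$ is $\varepsilon$, whereas every option of $\mathcal M^0$ has value at most $n^{-1/2}$.

Run the learner on $\mathcal M^0$ with ratings distributed as $N(\langle x_0,z_t\rangle,1)$. By (4), some $\operatorname{Cap}(w,a)\in\mathcal C$ is entered with probability at most $1/4$. Replacing $x_0$ by $w$ changes each rating mean by at most $n^{-1/2}$. The two runs therefore have relative entropy at most $T/(2n)$. For large $C_0$ we have $n\ge4T$, so Pinsker's inequality bounds their total variation distance by $1/4$.

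Adding the extra option changes nothing until the cap is entered. Thus, with probability at least $1/2$, every round has regret at least $\varepsilon-n^{-1/2}$. Let $\varepsilon\uparrow\rho_n$. ∎

### A.3 Proof of Theorem 2

*Part (a).* The sum $\sum_{i+j=s}\binom ij$ is the Fibonacci number $F_{s+1}\le\Phi^s$. By (F3), a polytope defined by $f$ inequalities within an affine subspace therefore has at most $2\Phi^f$ vertices.

Let $n\ge2\Phi^{K+2}$ and $\eta=n^{-1/2}$. For $L$ as in (2), define the polytope
$$P=\Big\{x\in L:\ x_i\ge-\eta\text{ for all }i,\ \ \Big|\sum_ix_i-1\Big|\le K\eta\Big\}.$$
It has at most $n$ vertices. It contains the projection onto $L$ of every $w\in\Delta$ with $d_L(w)\le\eta$.

For $x\in P$, the vector $x+\eta\mathbf 1$ is nonnegative and has sum in $[1,1+2K\eta]$. Normalizing it gives a point of $\Delta$ within $3K\eta$ of $x$. Let $Q$ consist of these points for the vertices of $P$. Writing the projection of $w$ as a mixture of vertices gives $\operatorname{err}_L(w,Q)\le\eta+6K\eta$. Hence $\rho_n\le7K/\sqrt n$. Apply Theorem 1(a) with $n=\lceil6\Phi^K+\sqrt T\rceil$. ∎

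The lower bounds use one random menu.

**Lemma 8.** *Fix $1<\omega<\Phi$. There is $\tau\in(0,1/4)$ such that, for all large $K$, there are an integer $K'\in[K/2,K]$, a random user $w\in\Delta$ and a random menu with features in $\Delta$, with these properties.*

1. *There are at most $2K$ ordinary options. They are deterministic, and each has penalty zero and utility $1/K'$.*
2. *There is one special option $(z^*,c^*)$, with utility $3/(2K')$ and penalty $c^*=(1/2-\tau)/K'$.*
3. *For every $\theta\in\Delta$, the relevance $\langle\theta,z^*\rangle$ is at most $3/2$ times the best ordinary score.*
4. *Say that $\theta$ exposes the special option if that option scores at least as high as every ordinary one. Each fixed $\theta\in\Delta$ does so with probability at most $\frac12\omega^{-K}$.*

*Proof.* For an integer $m$, put $r=\lfloor m(5-\sqrt5)/10\rfloor$ and $M=\binom{m-r}r$. Stirling's formula gives $M^{1/m}\to\Phi$. Fix $m>3$ so large that $m/4\le r\le m/3$ and $(M/2)^{1/m}>\omega$.

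*One block.* Let $Y\subset\mathbb R^m$ consist of the values at $1,\dots,m$ of polynomials of degree at most $2r$. Let $\mathcal Z$ be the family of subsets of $\{1,\dots,m\}$ that are unions of $r$ disjoint pairs $\{i,i+1\}$. Then $|\mathcal Z|=M$.

For $Z\in\mathcal Z$, the polynomial $\prod_{i\in Z}(s-i)$ is nonnegative at the integers and vanishes exactly on $Z$. Normalizing its values gives a probability vector $w_Z\in Y$ that vanishes on $Z$.

Let $(v_i)$ be an orthonormal basis of $Y^\perp\ne\{0\}$. Each $v_i$ has coordinate sum zero and entries in $[-1,1]$. For $x\in\mathbb R_{\ge0}^m$, put
$$\nu(x)=\max_i|\langle v_i,x\rangle|,\qquad x(Z)=\sum_{i\in Z}x_i,\qquad e_Z(x)=\nu(x)+x(Z).$$
Suppose $Z\ne Z'$ and $e_Z(x)=e_{Z'}(x)=0$. Then $x$ comes from a polynomial of degree at most $2r$ with at least $2r+1$ roots, so $x=0$. By compactness and homogeneity, there is $\zeta>0$ such that
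$$\text{for each }x\ge0,\text{ at most one }Z\in\mathcal Z\text{ has }e_Z(x)<\zeta\|x\|_1.\tag{5}$$
Choose $\tau\in(0,1/4)$ so small that
$$\sigma=\frac{1-2\tau-2\tau/\zeta}{1+\tau}\qquad\text{satisfies}\qquad\omega_1:=(M^\sigma/2)^{1/m}>\omega .$$

*The menu.* Let $b=\lfloor K/m\rfloor$ and $K'=bm$. Split the first $K'$ coordinates into $b$ blocks. The user and all features vanish on the remaining coordinates. Draw $Z_1,\dots,Z_b$ independently and uniformly from $\mathcal Z$, and let $w$ equal $w_{Z_j}/b$ on block $j$.

The ordinary features are the vectors $(\mathbf 1\pm v_i)/m$, placed on any one block. The special feature equals
$$\frac1{K'}\Big(\frac32\mathbf 1-\frac m{4r}\mathbf 1_{Z_j}\Big)$$
on block $j$. All these features lie in $\Delta$. Properties 1 and 2 follow from $w_Z\in Y$ and $w_Z(Z)=0$.

*Exposure.* Fix $\theta\in\Delta$ with blocks $x_1,\dots,x_b$. Put $u_j=\|x_j\|_1$ and $u=\sum_ju_j\le1$. Multiplied by $K'$, the best ordinary score is
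$$b\max_j\big(u_j+\nu(x_j)\big)\ \ge\ u+\sum_j\nu(x_j).$$
Since $K'\langle\theta,z^*\rangle\le3u/2$, property 3 follows. Multiplied by $K'$, the special score is at most
$$\frac32u-\frac34\sum_jx_j(Z_j)-\frac12+\tau\ \le\ 1+\tau .$$
Exposure therefore implies
$$\max_ju_j\le\frac{1+\tau}b\qquad\text{and}\qquad\frac12(1-u)+\frac34\sum_je_{Z_j}(x_j)\le\tau.\tag{6}$$
Call block $j$ *matched* if $e_{Z_j}(x_j)<\zeta u_j$. Under (6), we have $u\ge1-2\tau$, and the unmatched blocks carry mass at most $2\tau/\zeta$. Hence at least $\sigma b$ blocks are matched.

By (5), the blocks are matched independently, each with probability at most $1/M$. The probability of exposure is thus at most $2^bM^{-\sigma b}=\omega_1^{-K'}$. Since $K'>K-m$, this is at most $\frac12\omega^{-K}$ for large $K$. ∎

*Part (b).* Create two sentences for each option of Lemma 8, both with that option's feature as their aspect vector. Two distinct sentences have similarity $2\lambda c^*/(1-\lambda)$ if either is special, and zero otherwise. These off-diagonal entries have Frobenius norm $O_\lambda(K^{-1/2})$. For large $K$, adding the identity gives a Gram matrix, so unit embeddings realize the similarities. The embeddings do not depend on $Z_1,\dots,Z_b$.

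After (1) is divided by $2\lambda$, the two sentences of an option together have exactly that option's score. Let $A$ be the best ordinary score and $A^*$ the special score. The other feasible sets score as follows.

- A set of ordinary sentences scores at most $A$.
- A special sentence alone scores at most $3A/4$, by property 3.
- A mixed pair scores at most $(A+A^*)/2-c^*/2$.

Break ties by a fixed order that lists the pairs representing ordinary options first. Unless $\theta$ exposes the special option, the selector returns such a pair, determined by $\theta$ alone. Its utility is $1/K'$.

Consider a reference run in which every profile receives this ordinary response and a rating for utility $1/K'$. Its profiles are independent of $Z_1,\dots,Z_b$. By property 4 and $T\le\omega^K$, none of them exposes the special option with probability at least $1/2$. The real run agrees with the reference run until the first exposure. By averaging, some fixed choice of $Z_1,\dots,Z_b$ has no exposure with probability at least $1/2$.

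Posting $w$ selects the special pair, with score $(1+\tau)/K'$ and utility $3/(2K')$. Without exposure, every round has score and utility $1/K'$ at $w$. This proves (b). ∎

*Part (c).* Put $o=\mathbf 1/K$, $\delta=1/(12K)$ and $\alpha=(1-\lambda)\delta/4$. For each standard basis vector $\mathbf e_i$, create two *anchor* sentences with aspect vectors $o\pm\alpha(\mathbf e_i-o)$, and call them partners. For each option $(z,c)$ of Lemma 8, create one *item* with aspect vector $o+\frac\alpha2(z-o)$. All these vectors lie in $\Delta$.

Set the similarity to zero between partners and between items. Set it to $3\delta$ between other pairs of anchors. Between any anchor and the item for $(z,c)$, set it to
$$\delta+\frac{\lambda\alpha c}{2(1-\lambda)}\in[\delta,2\delta].$$
With unit diagonal, this matrix is diagonally dominant and hence is a Gram matrix. Break ties by a fixed order with anchors first.

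All relevances lie within $\alpha$ of $1/K$, and $2\lambda\alpha<(1-\lambda)\delta$. A similarity difference of $\delta$ thus outweighs any difference in relevance. MMR makes three choices.

1. It picks an anchor, because $\langle\theta,z\rangle\le\max_i\theta_i$ and $\max_i\theta_i\ge1/K$.
2. It picks that anchor's partner, the only remaining sentence with similarity below $\delta$.
3. It picks the item maximizing $\langle\theta,z\rangle-c$.

The summary has features $o+\frac\alpha6(z-o)$. Without exposure, the selected sentences depend only on $\theta$, and the utility is constant. The reference-run argument of (b) therefore applies. Compared with posting $w$, each round loses utility $\alpha/(12K')\ge(1-\lambda)/(576K^2)$. ∎

### A.4 Proof of Theorem 3

For an ellipsoid $E$, write $E_s$ for its dilation by $s$ about its center.

**Lemma 9.** *Let $1\le B\le\sqrt K$, and let $E$ be a full-dimensional ellipsoid meeting $\Delta$. There is $Q\subseteq\Theta_B\cap E_{2B}$ such that $\Delta\cap E\subseteq\operatorname{conv}Q$ and $\log|Q|\le CK\log(2B)/B^2$.*

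*Proof.* Suppose first that $B<8$. In affine coordinates where $E$ is the unit ball, take the grid cubes of side $K^{-1/2}$ that meet $E$. They lie in $E_2$, so by volume there are at most $(2\sqrt{2\pi e})^K\le9^K$ of them. Each meets $\Delta$ in a polytope defined by $3K$ inequalities within a hyperplane, which has at most $2^{3K}$ vertices. Let $Q$ consist of all these vertices. Then $|Q|\le72^K$, as required.

Now let $B\ge8$. Put $P=\Delta\cap E$ and $X=P-P$. We may assume that $P$ is not a single point. Set
$$m=\lceil50K/B^2\rceil,\qquad s=\sqrt{e(1+K/m)}.$$
Then $s^2\le eB^2(1/64+1/50)$, so $1+2s\le B$.

The homogeneous polynomials of degree $m$, restricted to $X$, form a space of dimension $D\le\binom{K+m}m\le s^{2m}$. By (F4), there are at most $D(D+1)/2$ points $y_i\in X$ such that, for every $a$,
$$\max_{y\in X}|\langle a,y\rangle|^{2m}\le D\max_i|\langle a,y_i\rangle|^{2m}.$$
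Comparing support functions gives $X\subseteq s\operatorname{conv}\{\pm y_i\}$.

Fix $p\in P$ and take $Q=\{p\pm sy_i\}$. Its convex hull contains $p+X\supseteq P$. Its points have coordinate sum 1, have $\ell_1$ norm at most $1+2s$, and lie in $E_{1+2s}$. Finally, $|Q|\le2B^{4m}$ and $m\le51K/B^2$. ∎

*Part (a).* Take $R=B$ and keep the epochs of PROBE. In each epoch with $E\cap\Delta\ne\varnothing$, use the set $Q$ of Lemma 9, and let $n$ be the bound on its size. Run Exp3 with $\gamma=1/2$ and gains $g_t(\theta)=\|z_t(\theta)\|_{V^{-1}}\in[0,1]$.

In a good epoch, $w=\mathbb E_\mu\theta$ for some $\mu$ on $Q$. Any $x,y\in E_{2B}$ satisfy $\|x-y\|_V\le4B\beta$. Lemma 6 therefore gives
$$r_t\le4B\beta\big(\mathbb E_\mu g_t+g_t(\theta_t)\big).$$
Lemma 5 gives $G_\mu\le4G+4n\log n$. Summing over good epochs and using Lemma 4,
$$\mathfrak R_T\le4B\beta\big(10\sqrt{K\ell T}+4Jn\log n\big)+4B .$$
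On $1\le B\le\sqrt K$ we have $K\log(2B)/B^2\ge\log(2\sqrt K)$. The powers of $K$ and $B$ in the additive term can thus be absorbed into the exponential, which proves (a).

*Part (b).* For small $c_0$, the hypothesis forces $K\ge4$. Intersect the subspace in (F5) with $\mathbf 1^\perp$ to obtain $U$ of dimension $d\ge K/4$. Put
$$L=\mathbf 1/K+U,\qquad X=U\cap[-1/K,1/K]^K,\qquad\varepsilon=\frac1{20\sqrt K}.$$
Let $a$ be a uniform unit vector in $U$. Choose $x_a\in X$ maximizing $\langle a,x\rangle$, and set $w_a=\mathbf 1/K+x_a\in\Delta\cap L$. By (F6) and (F7),
$$\mathbb E\langle a,x_a\rangle\ge\frac2K\sqrt{\frac d{2\pi e}}\ge\frac1{5\sqrt K}.$$
Since $\langle a,x_a\rangle\le1/\sqrt K$, the event $H=\{\langle a,x_a\rangle\ge2\varepsilon\}$ has probability at least $1/10$.

Fix $\theta\in\Theta_B$, and let $\mathbf 1/K+x$ be its projection onto $L$. Then $\|x\|_1\le2B+\sqrt K\,d_L(\theta)$, so (F5) gives
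$$\|x\|\le40C_1B\big(\varepsilon+d_L(\theta)\big).$$
On $H$, membership of $\theta$ in $\operatorname{Cap}(w_a,a)$ implies $\langle a,x\rangle\ge\varepsilon+d_L(\theta)$. This requires $x\ne0$ and $\langle a,x\rangle\ge\|x\|/(40C_1B)$. By (F7), it has probability at most $\exp(-c_1K/B^2)$, where $c_1=1/(8(40C_1)^2)$.

Consequently, if $n<\frac1{10}\exp(c_1K/B^2)$, every set of $n$ profiles misses some cap. Lemma 7 then gives $\rho_n\ge\varepsilon$.

Take $n=\lceil\max\{C_0KT\ell,1600K\}\rceil$. For small $c_0$, the hypothesis puts $n$ in this range. Since $n^{-1/2}\le\varepsilon/2$, Theorem 1(b) yields $\mathfrak R_T\ge\varepsilon T/4=T/(80\sqrt K)$. ∎

*Scope of the guarantees.* The results count interactions, and we make no claim of computational efficiency. The upper bounds require stationary preferences and exact selection. The lower bounds are worst-case, assume no side information about the user, and treat aspect vectors and embeddings as separate inputs. They do not apply to learners that read unselected evidence or randomize inside the selector, as the Gumbel variant of PREFER does.
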